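# Optimal Extreme-Region Regret at All Thresholds with a Maximal-Lottery Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascaded algorithm selection, a bandit strategy tries to collect as many feedbacks as possible above a threshold $\rho$. Hu, Yu and Liao bounded the resulting extreme-region regret, assuming that a moment score identifies the best arm for $\rho$. We propose an anytime strategy, ER-Lottery, that serves a whole set of thresholds at once, with or without the score. When one arm is best for all these criteria, the regret after $n$ trials with $K$ arms is $O\big(\sqrt{Knp\ln\ln(e^e/p)}\big)$ simultaneously at every threshold, where $p$ is the best probability of reaching that threshold. We prove that the iterated logarithm is necessary, and we characterize the attainable trade-offs between thresholds, up to constants, by a Kraft inequality. Without a common best arm, the bound holds with an explicit extra term. The same strategy attains the optimal coefficient of $\ln n$. Under the original assumption, this coefficient can be smaller by an arbitrarily large factor than that of strategies optimal for the score alone or the threshold alone.

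## 1 Introduction

Automatic machine learning (AutoML) has to choose both a learning algorithm and its hyper-parameters. A cascaded method runs one random search per algorithm and lets a bandit strategy distribute the trials. Only excellent configurations are useful, so Hu, Yu and Liao [2019] measure a strategy by how often its feedback reaches a threshold $\rho$. Their extreme-region UCB (ER-UCB) ranks the arms by a score built from two moments. Their main theorem bounds the trials spent on an arm with score gap $\Gamma_i$ by $O(\Gamma_i^{-4}\ln n)$ for bounded feedbacks.

This theorem leaves three questions.

1. The threshold that matters is rarely known in advance. What does it cost to do well at all thresholds?
2. The theorem assumes that different criteria agree on the best arm. What remains true when they disagree?
3. Agreement is itself information about the arms. What is the optimal regret when it is used?

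In this paper, we address all three with one strategy. It compares arms pairwise on every criterion, adds optimism, and draws an arm from an equilibrium of the resulting game. We prove a worst-case bound with no agreement assumption, a finite-time logarithmic bound, and an asymptotic bound. Under agreement, the first is optimal up to an absolute constant and the third has the optimal leading constant.

The following sections give the background, the strategy and its guarantees, a synthetic problem, and the conclusion. All proofs of the theorems are in the supplementary material at the end.

## 2 Background & Related Works

Let $P_1,\dots,P_K$, $K\ge2$, be feedback distributions on $[0,1]$, and write $\bar P(\rho)=P([\rho,1])$. For $\beta\in[0,1]$ and $\theta>0$, the ER-UCB score is
$$\Omega(P)=\mathbb E_P[X-\beta]+\sqrt{\theta^{-1}\mathbb E_P[(X-\beta)^2]}.$$
Put $\Gamma_i=\max_j\Omega(P_j)-\Omega(P_i)$, $p^*(\rho)=\max_j\bar P_j(\rho)$ and $\Theta_i(\rho)=p^*(\rho)-\bar P_i(\rho)$. Suppose the arms that maximize the score are also best at $\rho$. Theorem 1 of Hu et al. [2019], in its Hoeffding case, bounds the regret by
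$$\sum_{i:\Gamma_i>0}\Theta_i(\rho)\left(\frac{8\alpha(1+\theta^{-1})^4\ln n}{\Gamma_i^4}+\frac{\alpha+2}{\alpha-2}\right),\qquad\alpha>2.\tag{1}$$

Sharper results are known for a single criterion. One known threshold gives a Bernoulli bandit, for which KL-UCB is asymptotically optimal [Cappé et al., 2013]. For the mean, minimax and asymptotic optimality can be combined [Garivier et al., 2022]. Cassel et al. [2018] treat general risk criteria, and Chang [2026] proves asymptotic optimality of Thompson sampling for continuous criteria under a bounded-density condition. Ramdas [2026] characterizes the product models in which the bound of Burnetas and Katehakis [1996] for the mean is attainable. Agreement between criteria couples the arms, so our model is instead a structured one in the sense of Graves and Lai [1997].

The max $K$-armed bandit studies a different objective, the expected maximum [Carpentier and Valko, 2014; Baudry et al., 2022; Balef et al., 2025]. Chan [2020] compares arms without knowing their parametric family, and Arnold et al. [2026] give sequential tests of stochastic dominance. Xue et al. [2026] show that several objectives can ease best-arm identification. We know of no earlier determination of the regret attainable simultaneously over thresholds.

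We borrow several tools:

- Equilibria of antisymmetric games are the maximal lotteries of Fishburn [1984], used for dueling bandits by Dudík et al. [2015]. Optimism in matrix games appears in O'Donoghue et al. [2021].
- Our bonus has the form of anytime MOSS [Audibert and Bubeck, 2009; Degenne and Perchet, 2016].
- Our likelihood region follows empirical KL-UCB. Setting arms aside by tests of level about $1/(t\ln^2t)$ also appears in Ramdas [2026].
- The mixture over scales in our lower bound follows adaptive hypothesis testing [Spokoiny, 1996].

## 3 Extreme-Region Lottery Bandit

This section gives the formulation, derives the strategy, and states its guarantees. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Bandit formulation

At trial $t$, the strategy selects an arm $I_t$ and observes an independent draw from $P_{I_t}$. Let $T_i(n)$ count the selections of arm $i$ in $n$ trials.

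The user supplies a set of thresholds $S\subseteq[0,1]$ and a score $U$. Either $U=0$, or $U=\Omega/c_\theta$ with $c_\theta=1+\theta^{-1/2}$. Write
$$Q\succeq P\quad\text{if}\quad U(Q)\ge U(P)\ \text{ and }\ \bar Q(\rho)\ge\bar P(\rho)\text{ for all }\rho\in S.$$
An arm $a$ is *best* if $P_a\succeq P_j$ for every $j$. An instance is *aligned* if it has a best arm, and $P_*$ then denotes the law of such an arm. Ties are allowed, and the other arms need not be comparable with each other.

The assumption behind (1) gives alignment for $S=\{\rho\}$ and $U=\Omega/c_\theta$. The choice $S=[\rho_0,1]$, $U=0$ describes an unknown threshold above $\rho_0$, and needs neither $\beta$ nor $\theta$.

### 3.2 Deduction

#### Multi-scale target

Small probabilities can be estimated with small absolute error, so we rescale them. Choose weights with
$$w_0=1,\qquad w_k\ge1,\qquad\sum_{k\ge1}e^{-w_k}\le1.\tag{2}$$
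Let $\Phi$ consist of $U$ and the functionals
$$\phi_{k,\rho}(P)=\sqrt{2^k/w_k}\,\min\{\bar P(\rho),2^{-k}\},\qquad k\ge0,\ \rho\in S.$$
Define
$$d(P,Q)=\sup_{\phi\in\Phi}\big(\phi(P)-\phi(Q)\big)_+,\qquad h_i=\max_jd(P_j,P_i),\qquad h_{\min}=\min_ih_i.$$
The function $d$ takes values in $[0,1]$, satisfies the triangle inequality, and vanishes exactly when $Q\succeq P$. Thus an instance is aligned exactly when $h_{\min}=0$, and in that case $h_i=d(P_*,P_i)$.

#### Lottery strategy

Fix $\kappa\in[1,K]$. For $t>K$ and $s>0$, let
$$b(s,t)=34\sqrt{\frac{\ln(e+t/(\kappa s))}{s}},\qquad\eta(s,t)=\sqrt{\frac{60\ln t}{s}},$$
$$\lambda_t=\ln t+2\ln\ln t,\qquad\xi(s)=(4\lceil\sqrt s\,\rceil+2)\ln(s+1).$$
At trial $t$, abbreviate $T_i=T_i(t-1)$ and $\eta_i=\eta(T_i,t)$, and let $\hat P_i$ be the empirical law of arm $i$. Set
$$H(Q)=\max_j\big[d(\hat P_j,Q)-\eta_j\big],\qquad\mathcal B_i=\{Q:T_i\,\mathrm{KL}(\hat P_i,Q)\le\lambda_t+\xi(T_i)\},$$
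where $Q$ ranges over laws on $[0,1]$. The quantity
$$\ell_i=\max\Big\{H(\hat P_i)-\eta_i,\ \inf_{Q\in\mathcal B_i}H(Q)-T_i^{-1/4}\Big\}\tag{3}$$
is a lower confidence bound on $h_i$. An arm receives a bonus when this bound is small and a penalty otherwise:
$$u_i=\begin{cases}b(T_i,t)&\text{if }\ell_i\le T_i^{-1/2},\\-\ell_i&\text{otherwise.}\end{cases}\tag{4}$$
The arms are compared through the matrix
$$M_{ij}=d(\hat P_i,\hat P_j)-d(\hat P_j,\hat P_i)+u_i-u_j.\tag{5}$$
These comparisons may be cyclic. However, $M$ is antisymmetric, so the minimax theorem provides a probability vector $\pi$ with $M\pi\le0$ coordinatewise.

> **Algorithm 1: ER-Lottery**
>
> **Input:** $S$, $U$, $(w_k)$, $\kappa$.
>
> 1. Select each arm once.
> 2. For $t=K+1,K+2,\dots$:
>    - compute $M$ by (3)–(5);
>    - take the probability vector $\pi$ of least Euclidean norm with $M\pi\le0$;
>    - draw $I_t\sim\pi$ and observe its feedback.

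The infimum in (3) is a convex problem, because every $\phi\in\Phi$ is concave. The weights decide which tail probabilities are favored, and our default is $w_k=1+2\ln(k+1)$. The choice $\kappa=K$ gives our best worst-case bound, while $\kappa=1$ gives our best finite-time bound per arm. Neither choice affects the asymptotic bound.

### 3.3 Theoretical Analysis

**Definition 1 (Extreme-region regret; Hu et al., 2019).**
$$R_n(\rho)=np^*(\rho)-\mathbb E\sum_{t=1}^n\bar P_{I_t}(\rho)=\sum_i\Theta_i(\rho)\,\mathbb ET_i(n).$$

On an aligned instance, let
$$D_i=\inf\{\mathrm{KL}(P_i,Q):Q\succeq P_*\}.$$
The constraint set is weakly closed, so $D_i>0$ whenever $h_i>0$. We use $1/\infty=0$.

**Theorem 1 (Regret of ER-Lottery).** *Let $n\ge K$.*

*(a) On every instance, aligned or not, for all $k\ge0$ and all $\rho\in S$ with $p^*(\rho)\le2^{-k}$,*
$$R_n(\rho)\le C\sqrt{2^{-k}w_k}\,\Big(\sqrt{Kn\ln(e+K/\kappa)}+nh_{\min}\Big).$$

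*(b) On an aligned instance, every arm with $h_i>0$ satisfies*
$$\mathbb ET_i(n)\le C\kappa\,h_i^{-2}\ln n.$$

*(c) On an aligned instance, every arm with $h_i>0$ satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb ET_i(n)}{\ln n}\le\frac1{D_i}.$$

Some linear term is needed in (a). If each arm is suboptimal at some threshold in $S$, then $\sup_{\rho\in S}R_n(\rho)$ grows linearly for every strategy. On aligned instances, the next theorem matches (a) for $\kappa=K$, and matches (c).

**Theorem 2 (Lower bounds).**

*(a) Let $J$ be a finite set of positive integers. Suppose $S$ has at least $|J|$ points in $(0,1]$, or in $(\beta,1]$ if $U\ne0$. Let numbers $v_k$, $k\in J$, satisfy*
$$1\le v_k\le n2^{-k}/K,\qquad\sum_{k\in J}e^{-v_k}\ge1/e.$$
*For every strategy, even one that knows $n$, there are an aligned instance, $k\in J$ and $\rho\in S$ such that*
$$2^{-k-2}\le p^*(\rho)\le2^{-k},\qquad R_n(\rho)\ge\tfrac1{480}\sqrt{Kn2^{-k}v_k}.$$

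*(b) Suppose a strategy has $R_n(\rho)=o(n^\epsilon)$ for all $\epsilon>0$, all $\rho\in S$ and all aligned instances. Consider an aligned instance whose best law can be improved: some $Q_0\succeq P_*$ has $\bar Q_0(\rho_0)>\bar P_*(\rho_0)$ at some $\rho_0\in S$. Then, for every $\rho\in S$,*
$$\liminf_{n\to\infty}\frac{R_n(\rho)}{\ln n}\ge\sum_{i:\Theta_i(\rho)>0}\frac{\Theta_i(\rho)}{D_i}.$$

The upper restriction on $v_k$ only excludes values above the trivial bound $R_n(\rho)\le n2^{-k}$. Hence the Kraft inequality in (2) describes, up to absolute constants, which regret profiles $\sqrt{Kn2^{-k}w_k}$ are attainable.

**Corollary 1 (Price of an unknown threshold).** *With $\kappa=K$ and the default weights, on every aligned instance and for all $\rho\in S$ with $p^*(\rho)>0$,*
$$R_n(\rho)\le C\sqrt{Kn\,p^*(\rho)\ln\ln\frac{e^e}{p^*(\rho)}}.$$
*If $S$ has infinitely many points in the interval specified in Theorem 2(a), then for all $n\ge16K$, up to absolute constants,*
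$$\inf_{\text{strategies}}\ \sup_{\text{aligned instances}}\ \sup_{\rho\in S:\,p^*(\rho)>0}\frac{R_n(\rho)}{\sqrt{Kn\,p^*(\rho)}}\ \asymp\ \sqrt{\ln\ln\frac nK}.$$

*Proof.* Apply Theorem 1(a) with $k=\lfloor\log_2(1/p^*(\rho))\rfloor$. This proves the first claim, and bounds the ratio when $p^*(\rho)\ge K/n$. Otherwise $R_n(\rho)\le np^*(\rho)\le\sqrt{Knp^*(\rho)}$.

For the lower bound, put $N=\lfloor\frac12\log_2(n/K)\rfloor$, $J=\{1,\dots,N\}$ and $v_k=1+\ln N$. Then $v_k\le2^N\le n2^{-k}/K$ and $\sum_Je^{-v_k}=1/e$, so Theorem 2(a) applies. ∎

**Corollary 2 (The ER-UCB setting).** *Make the assumption behind (1), and take $S=\{\rho\}$, $U=\Omega/c_\theta$ and $\kappa=1$. Then, for $n\ge K$,*
$$R_n(\rho)\le C\sum_{i:\Gamma_i>0}\frac{\Theta_i(\rho)\ln n}{\max\{\Gamma_i/c_\theta,\ \Theta_i(\rho)\}^2}.$$
*If the best law can be improved, then $R_n(\rho)/\ln n\to\sum_{i:\Gamma_i>0}\Theta_i(\rho)/D_i$, which is optimal.*

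*Proof.* Use $h_i\ge\max\{\Gamma_i/c_\theta,\Theta_i(\rho)\}$, Theorem 1(b,c) and Theorem 2(b). ∎

With $S=\emptyset$ the strategy, like ER-UCB, is not told $\rho$. The finite-time bound then holds with denominator $(\Gamma_i/c_\theta)^2$. Since $\Gamma_i\le c_\theta$ and $c_\theta^2\le2(1+\theta^{-1})$, it is at most an absolute constant times (1) for every $n\ge K$. The exponent two alone could be obtained by standard methods. The advance over single-criterion results lies in the simultaneous bounds and in the constant $D_i$.

## 4 Synthetic Problem

We solve one example analytically to show the size of the gain. Take $\beta=\rho=1/2$, $\theta=0.01$, $S=\{\rho\}$, $U=\Omega/c_\theta$ and $0<\epsilon\le1/8$. On the points $(0,\frac12,1)$, let
$$P_1=(\tfrac12-\epsilon,\ \tfrac12-\epsilon,\ 2\epsilon),\qquad P_2=(\tfrac12,\ \tfrac12,\ 0).$$
If $Q$ has mass $q$ at $0$ and mass $r$ outside $\{0,\frac12\}$, then
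$$\Omega(Q)\le(r-q)/2+5\sqrt{q+r},$$
with equality when the mass $r$ sits at $1$. Hence $P_1\succeq P_2$, $\Theta_2(\rho)=\epsilon$ and $\Gamma_2\asymp\epsilon$.

The right side is strictly increasing in $q$ and in $r$. So $Q\succeq P_1$ forces first $q\le\frac12-\epsilon$ and then $r\ge2\epsilon$. This gives $D_2\ge-\ln(1-2\epsilon)\ge2\epsilon$.

Each criterion alone is much cheaper to overturn. The law $(\frac12-2\epsilon,\frac12+2\epsilon,0)$ strictly beats $P_1$ at $\rho$, and the law $(\frac12+2\epsilon,\frac12-2\epsilon,0)$ strictly beats it in score. For both,
$$\mathrm{KL}(P_2,\cdot)=-\tfrac12\ln(1-16\epsilon^2)\le11\epsilon^2.$$
The Burnetas–Katehakis bound therefore gives the middle rows below.

| Strategy | Asymptotic value of $R_n(\rho)/\ln n$ |
|---|---|
| ER-UCB, guarantee (1) | $O(\epsilon^{-3})$ |
| Any strategy consistent for the score on all instances | at least $1/(11\epsilon)$ |
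| Any strategy consistent for $\rho$ on all instances, such as KL-UCB | at least $1/(11\epsilon)$ |
| ER-Lottery | at most $1/2$ |

The gain comes from exploiting the agreement that (1) already assumes.

## 5 Conclusion

ER-Lottery attains the optimal worst-case trade-off between thresholds and the optimal instance-dependent constant at the same time. Its guarantee degrades linearly in the failure of alignment. We treated feedbacks in $[0,1]$, the AutoML case, and did not cover the general moment condition of Hu et al. [2019]. The numerical constants were chosen for short proofs, and we make no empirical claim.

## Supplementary Material

Give each arm an infinite i.i.d. stream of feedbacks. Let $\hat P_{i,s}$ be the empirical law of the first $s$ values of arm $i$, and let
$$Z_{i,s}=\sup_{\phi\in\Phi}|\phi(\hat P_{i,s})-\phi(P_i)|.$$
At trial $t$ write $Z_i=Z_{i,T_i}$. The Bernoulli divergence is denoted by $\mathrm{kl}$.

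### A Three lemmas

**Lemma 1.** *For all real $m,x>0$ and all $t>K$,*
$$\Pr\Big[\sup_{s\ge m}Z_{i,s}\ge x\Big]\le42e^{-mx^2/12},\tag{6}$$
$$\Pr\big[\exists s\le m:\ Z_{i,s}\ge b(s,t)/4\big]\le C(\kappa m/t)^3.\tag{7}$$
*In particular, $\sup_{s\ge m}Z_{i,s}$ has $L^2$ norm at most $C/\sqrt m$.*

*Proof.* It suffices to prove (6) for integer $m$, with strict inequality in the event, and with $y=mx^2/12\ge1$.

By the quantile transform, we may assume $\hat P_{i,s}([\rho,1])=G_s(\bar P_i(\rho))$, where $G_s$ is the empirical distribution function of $s$ uniform variables. The process $N_s(p)=(G_s(p)-p)/(1-p)$ is a martingale in $p$ and a reverse martingale in $s$.

Fix $q\le1/2$ and a real $z$. Then $\sup_{p\le q}e^{zN_s(p)}$ is a reverse submartingale in $s$. By Doob's $L^2$ inequality applied to $e^{zN_m(p)/2}$, its mean at $s=m$ is at most $4\mathbb Ee^{zN_m(q)}$. Apply the maximal inequality in $s$ and optimize over each sign of $z$. Each sign gives four times the binomial Chernoff bound for a deviation $(1-q)x'\ge x'/2$ of $G_m(q)$. Hence
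$$\Pr\Big[\sup_{s\ge m,\ p\le q}|G_s(p)-p|>x'\Big]\le8e^{-mx'^2/(12q)},\qquad0<x'\le2q.\tag{8}$$

*Scale $k=0$.* Apply (8) with $q=1/2$, and again after reflection. Some $\phi_{0,\rho}$ deviates by more than $x$ with probability at most $16e^{-y}$.

*Scales $k\ge1$.* With $q=2^{-k}$, monotonicity of $G_s$ gives, for every $p\in[0,1]$,
$$|\min\{G_s(p),q\}-\min\{p,q\}|\le\min\Big\{q,\ \sup_{p'\le q}|G_s(p')-p'|\Big\}.$$
Put $x'=x\sqrt{qw_k}$. A deviation larger than $x$ at scale $k$ is impossible if $x'\ge q$. Otherwise its probability is at most $8e^{-yw_k}$ by (8). Since $yw_k\ge y+w_k-1$, condition (2) bounds the sum over $k$ by $8e\cdot e^{-y}\le22e^{-y}$.

*The score.* A nonzero $U$ is a convex combination of $\mathbb E X-\beta$ and $\sqrt{\mathbb E(X-\beta)^2}$. Apply the maximal Chernoff inequality to the $[0,1]$-valued variables $X$ and $(X-\beta)^2$. Since $\mathrm{kl}(p,p')\ge\max\{(p-p')^2,(\sqrt p-\sqrt{p'})^2\}$, the score contributes at most $4e^{-mx^2}$. Adding the three contributions proves (6).

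For (7), split $(0,m]$ into blocks $(m'/2,m']$ with $m'=2^{-r}m$, $r\ge0$. The bonus decreases in $s$, and $34^2/(2\cdot16\cdot12)>3$. So (6) bounds the probability for one block by $42(\kappa m'/t)^3$. Sum over $r$. ∎

**Lemma 2.** *For each arm $a$ there are events $\mathcal E_t^a$, $t>K$, with*
$$\Pr[\mathcal E_{t'}^a\text{ fails for some }t'\ge t]\le\frac C{t\ln^2t},\tag{9}$$
*such that on $\mathcal E^a_t$, at trial $t$, we have $Z_j\le\eta_j$ for all $j$, and $\ell_a\le h_a$.*

*Proof.* Fix $s$ and put $r=\lceil\sqrt s\,\rceil$. Mark the points $l/r$ for $0\le l\le r$, and the $l/r$-quantiles of $P_a$ for $1\le l<r$. The marked points and the open intervals between them partition $[0,1]$ into at most $4r$ cells. Each open cell has length and $P_a$-mass at most $1/r$.

Let $Q_s$ give each cell its $P_a$-mass. Within a cell, distribute this mass proportionally to $\hat P_{a,s}$, or proportionally to $P_a$ if the cell contains no observation.

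The tails of $Q_s$ and $P_a$ differ by at most $1/r$. So their values of $\phi_{k,\rho}$ differ by at most $2^{k/2}\min\{2^{-k},1/r\}\le r^{-1/2}$. The two laws can also be coupled within distance $1/r$, so their values of $U$ differ by at most $1/r$ by Minkowski's inequality. Thus
$$d(P_a,Q_s)\le s^{-1/4}.$$

Almost surely, $\mathrm{KL}(\hat P_{a,s},Q_s)$ equals the divergence between the empirical and true cell probabilities. The method of types gives
$$\Pr[s\,\mathrm{KL}(\hat P_{a,s},Q_s)>y]\le(s+1)^{4r}e^{-y}.$$
By a union bound, $W_a=\sup_s[s\,\mathrm{KL}(\hat P_{a,s},Q_s)-\xi(s)]$ satisfies $\Pr[W_a>y]\le e^{-y}$.

Let $\mathcal E_t^a$ be the event that $W_a\le\lambda_t$ and that $Z_{j,s}\le\eta(s,t)$ for all $j\le K$ and $s\le t$. By (6) and $K<t$, the second requirement fails with probability at most $42t^{-3}$. Since $\lambda_t$ is increasing, (9) follows.

On $\mathcal E_t^a$, every law $Q$ satisfies
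$$H(Q)\le\max_jd(P_j,Q)\le h_a+d(P_a,Q).$$
Taking $Q=\hat P_a$ and $Q=Q_{T_a}\in\mathcal B_a$ bounds the two terms of (3) by $h_a$. ∎

**Lemma 3.** *At every trial $t>K$ and for every arm $a$,*
$$\sum_j\pi_jh_j\le2h_a+(2Z_a-u_a)+\sum_j\pi_j(2Z_j+u_j).\tag{10}$$
*If $h_a=0$ and $\pi_i>0$, then*
$$u_a\le u_i+2Z_a+2Z_i.\tag{11}$$

*Proof.* We have $d(P_a,P_j)\ge h_j-h_a$ and $d(P_j,P_a)\le h_a$. Therefore
$$M_{aj}\ge h_j-2h_a-2Z_a-2Z_j+u_a-u_j,$$
and $(M\pi)_a\le0$ gives (10).

Since $\pi^\top M\pi=0$ and $M\pi\le0$, the condition $\pi_i>0$ implies $(M\pi)_i=0\ge(M\pi)_a$. Two triangle inequalities give, for every $j$,
$$M_{aj}-M_{ij}\ge u_a-u_i-2d(\hat P_i,\hat P_a).$$
If $h_a=0$, then $d(\hat P_i,\hat P_a)\le Z_i+Z_a$. Averaging over $j\sim\pi$ proves (11). ∎

### B Proof of Theorem 1

**Part (a).** Choose $a$ with $h_a=h_{\min}$. We take expectations in (10) and sum over $K<t\le n$.

*The term of arm $a$.* Suppose arm $a$ is penalized and $\mathcal E_t^a$ holds. Then $T_a^{-1/2}<\ell_a\le h_a$, so $h_a>0$ and
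$$2Z_a-u_a\le h_a+2\sup_{s\ge h_a^{-2}}Z_{a,s}.$$
The right side has mean at most $Ch_a$ by Lemma 1. Outside $\mathcal E_t^a$ the term is at most $3$, which costs $C$ in total by (9).

If arm $a$ is not penalized, the term is at most $\sup_s(2Z_{a,s}-b(s,t))_+$. The range $s>t/\kappa$ contributes at most $C\sqrt{\kappa/t}$ in expectation. For a block $(m/2,m]$ with $m=2^{-r}t/\kappa$, Cauchy–Schwarz and Lemma 1 give a contribution of at most
$$Cm^{-1/2}(\kappa m/t)^{3/2}=C2^{-r}\sqrt{\kappa/t}.$$
Summing over $r$ and $t$,
$$\sum_t\mathbb E[2Z_a-u_a]\le C\big(nh_{\min}+\sqrt{\kappa n}\big).\tag{12}$$

*The terms of the selected arms.* Given the past, $I_t\sim\pi$, and always $u_j\le b(T_j,n)$. So the last term of (10) contributes at most
$$\mathbb E\sum_j\sum_{1\le s<T_j(n)}\big(2Z_{j,s}+b(s,n)\big).$$
This double sum has at most $n$ terms. Put $m=n/K$, $\epsilon=m^{-1/2}$ and $L=\ln(e+K/\kappa)$. By (6),
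$$\sum_{s\ge1}\mathbb E(Z_{j,s}-\epsilon)_+\le\int_\epsilon^\infty\frac{504}{x^2}\,dx=\frac{504}\epsilon.$$
The $Z$ terms therefore contribute at most $2n\epsilon+CK/\epsilon\le C\sqrt{Kn}$.

Each bonus with $s>m$ is at most $34\sqrt{L/m}$. For each arm, the bonuses with $s\le m$ sum to at most
$$34\int_0^m\sqrt{\frac{L+\ln(m/s)}s}\,ds\le C\sqrt{mL}.$$
So the bonuses contribute at most $C\sqrt{KnL}$.

*Conclusion.* The first $K$ trials cost at most $K\le\sqrt{Kn}$. Together with (12), this gives
$$\sum_jh_j\,\mathbb ET_j(n)\le C\big(nh_{\min}+\sqrt{KnL}\big).$$
If $p^*(\rho)\le2^{-k}$, the truncation in $\phi_{k,\rho}$ is inactive for every arm. Hence $\Theta_j(\rho)\le\sqrt{2^{-k}w_k}\,h_j$, which proves (a).

**Part (b).** Fix a best arm $a$ and put $m_t=6000h_i^{-2}\ln t$, so that $\eta(m_t,t)=h_i/10$. Let $\mathcal F_t^i$ be the event that
$$Z_{a,s}<b(s,t)/4\ \text{ for all }s\le m_t,\qquad Z_{i,s}<b(m_t,t)/8\ \text{ for all }s\ge16m_t.$$
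By (7) and (6), it fails with probability at most $C(\kappa m_t/t)^3$.

We claim that on $\mathcal E_t^a\cap\mathcal F_t^i$, the inequality $T_i\ge16m_t$ forces $\pi_i=0$. By Lemma 2, $u_a=b(T_a,t)>0$. There are two cases.

- If $T_a\ge m_t$, then $Z_a,Z_i,\eta_a,\eta_i\le h_i/10$. So $\ell_i\ge d(\hat P_a,\hat P_i)-\eta_a-\eta_i\ge0.6h_i>T_i^{-1/2}$. The right side of (11) is then at most $-0.2h_i<u_a$.
- If $T_a<m_t$, then $u_i\le b(16m_t,t)\le b(m_t,t)/4\le u_a/4$. Also $2Z_i<u_a/4$ and $2Z_a<u_a/2$. The right side of (11) is again less than $u_a$.

In both cases (11) fails, which proves the claim. Consequently,
$$T_i(n)\le1+16m_n+\#\{K<t\le n:\ \mathcal E_t^a\cap\mathcal F_t^i\text{ fails}\}.\tag{13}$$
The last term has mean at most $C+\sum_t\min\{1,C(\kappa m_n/t)^3\}\le C\kappa m_n$. This proves (b).

**Part (c).** Fix $0<D'<D_i$, and let $\|\cdot\|_\infty$ denote the Kolmogorov distance. There is $\gamma>0$ such that, for all laws $P'$ and $Q$,
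$$\|P'-P_i\|_\infty\le\gamma\ \text{ and }\ \mathrm{KL}(P',Q)\le D'\quad\Longrightarrow\quad d(P_*,Q)>\gamma.\tag{14}$$
Otherwise, weak compactness gives weakly convergent sequences $P'_l\to P_i$ and $Q_l\to Q$ with $\mathrm{KL}(P'_l,Q_l)\le D'$ and $d(P_*,Q_l)\to0$. The score is weakly continuous and each tail $\bar Q(\rho)$ is weakly upper semicontinuous, so $Q\succeq P_*$. Joint lower semicontinuity of KL gives $\mathrm{KL}(P_i,Q)\le D'$, a contradiction.

Let $\tau$ be the last trial at which $\mathcal E^a_t$ fails for some best arm $a$, or $\mathcal F_t^j$ fails for some $j$ with $h_j>0$. Put $\tau=K$ if there is no such trial. Each $\mathcal F_t^j$ fails with probability $O(t^{-3}\ln^3t)$. With (9), this shows that $\Pr[\tau\ge t]$ is summable, so $\mathbb E\tau<\infty$.

By (13), each arm with $h_j>0$ has $T_j(t)\le\tau+O(\ln t)$, with a deterministic implied constant. Hence there is a deterministic $B>1$, depending on the instance and on $\gamma$, with the following property. At every trial $t\ge B\tau$, some best arm $a$ has $T_a\ge t/(2K)$ and $\eta_a\le\gamma/10$. For this arm, $Z_a\le\eta_a$ and $u_a>0$ by Lemma 2.

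Consider such a trial $t\le n$, and suppose that $s=T_i$ satisfies
$$s^{-1/4}\le\frac\gamma{10},\qquad Z_{i,s}\le\frac\gamma{10},\qquad\|\hat P_{i,s}-P_i\|_\infty\le\gamma,\qquad\lambda_n+\xi(s)\le sD'.\tag{15}$$
By (14), every $Q\in\mathcal B_i$ has $d(P_a,Q)=d(P_*,Q)>\gamma$, and thus $H(Q)\ge\gamma-2\eta_a\ge0.8\gamma$. Therefore $\ell_i\ge0.7\gamma>s^{-1/2}$. The right side of (11) is at most $-0.3\gamma<u_a$, so $\pi_i=0$.

Arm $i$ is selected at most once for each value of $s$. Thus $T_i(n)$ is at most $B\tau$ plus the number of integers $s\ge1$ that violate (15). By (6) and the Dvoretzky–Kiefer–Wolfowitz inequality, the first three conditions have a finite expected number of violations. Since $\xi(s)=o(s)$, the fourth has at most $(1+o(1))\ln n/D'$ violations. Letting $D'\uparrow D_i$ proves (c). ∎

### C Proof of Theorem 2

**Part (a).** Choose thresholds $\rho_k\in S$, $k\in J$, in the specified interval and increasing in $k$. Choose $x_k$ strictly between $\rho_k$ and the preceding threshold, using the left endpoint of the interval for the first one.

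Let $P$ put mass $2^{-k-2}$ on each of $x_k$ and $\rho_k$, and its remaining mass at $0$. Obtain $P^{(k)}$ from $P$ by moving mass
$$\Delta_k=\tfrac1{20}\sqrt{2^{-k}v_kK/n}\le2^{-k}/20$$
from $x_k$ to $\rho_k$. This lowers no tail probability. It does not lower $U$ either, since both points exceed $\beta$ when $U\neq0$. Thus $P^{(k)}\succeq P$. Also $2^{-k-2}\le\bar P^{(k)}(\rho_k)\le2^{-k}$.

First give every arm the law $P$. Some arm $i$ has $\mathbb ET_i(n)\le n/K$. With $m=\lfloor3n/(2K)\rfloor$, Markov's inequality shows that the event $A=\{T_i(n)\le m\}$ has probability at least $1/3$. This event is determined by the first $m$ values of stream $i$, the other streams, and the strategy's randomness.

Let $f_k=dP^{(k)}/dP$. The perturbations have disjoint supports, so
$$\mathbb E_P[f_kf_l]=1\quad(k\ne l),\qquad\mathbb E_P[f_k^2]=1+2^{k+3}\Delta_k^2=1+\frac{v_kK}{50n}.$$
Put $V=\sum_{k\in J}e^{-v_k}$ and $\mu_k=e^{-v_k}/V$. Convexity gives $e^{0.03v}-1\le0.03e^v$, so
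$$\chi^2\Big(\sum_k\mu_k(P^{(k)})^{\otimes m},\ P^{\otimes m}\Big)=\sum_k\mu_k^2\Big[\Big(1+\frac{v_kK}{50n}\Big)^m-1\Big]\le0.03\sum_k\mu_k^2e^{v_k}=\frac{0.03}V<\frac19.$$
The total variation distance is therefore at most $1/6$.

It follows that, for some $k$, the event $A$ has probability at least $1/6$ when arm $i$ has law $P^{(k)}$ and all others have law $P$. This instance is aligned. On $A$, the other arms receive at least $n/4$ trials, each with gap $\Delta_k$ at $\rho_k$. Hence $R_n(\rho_k)\ge n\Delta_k/24$, as claimed.

**Part (b).** Fix $i$ with $\Theta_i(\rho)>0$ and $D_i<\infty$. Take $Q\succeq P_*$ with $\mathrm{KL}(P_i,Q)<\infty$, and let $Q'=(1-\delta)Q+\delta Q_0$ for $\delta\in(0,1)$. By concavity of the criteria, $Q'\succeq P_*$, with strict inequality at $\rho_0$. Moreover,
$$\mathrm{KL}(P_i,Q')\le\mathrm{KL}(P_i,Q)-\ln(1-\delta).$$

Replace $P_i$ by $Q'$, and denote the new expectation by $\mathbb E'$. The new instance is aligned, and arm $i$ is uniquely optimal at $\rho_0$. By hypothesis, both $\mathbb ET_i(n)$ and $n-\mathbb E'T_i(n)$ are $o(n^\epsilon)$ for every $\epsilon>0$. The chain rule and data processing, in the form of Garivier et al. [2019], give
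$$\mathbb ET_i(n)\,\mathrm{KL}(P_i,Q')\ge\mathrm{kl}\Big(\frac{\mathbb ET_i(n)}n,\frac{\mathbb E'T_i(n)}n\Big)\ge\Big(1-\frac{\mathbb ET_i(n)}n\Big)\ln\frac n{n-\mathbb E'T_i(n)}-\ln2.$$
The right side is at least $(1-o(1))\ln n$. Let $\delta\downarrow0$, optimize over $Q$, and sum over $i$ with weights $\Theta_i(\rho)$. ∎
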